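# Federated Consensus on Riemannian Manifolds: A Sharp Hardness Threshold for the Karcher Mean of Three Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning on a manifold, the server has to average the clients' models. The intrinsic average, the Karcher mean, is often replaced by a cheaper rule such as the tangent space mean of Li and Ma. We determine when such a replacement is unavoidable on Grassmann manifolds, rotation groups and unitary groups. Let $\rho$ bound the largest rotation angle between the server's model and any client's model; for subspaces, this is twice the largest principal angle. Unless P = NP, the best approximation ratio for the Karcher objective achievable in polynomial time is $1+\Theta(\max\{0,\rho-\pi/2\})$, for every number $k\ge3$ of clients. In particular, the Karcher mean of three subspaces or three rotations is NP-hard to compute, and even to locate within a constant fraction of the diameter. For $\rho<\pi/2$, repeated tangent space averaging converges to it at a linear rate independent of the dimension and of $k$.

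## 1 Introduction

In federated learning (FL), clients that keep their data private train a common model through a central server. Li and Ma [1] formulated FL for models on a Riemannian manifold $\mathcal M$:

$$\min_{X\in\mathcal M}\ \frac1n\sum_{i=1}^n f_i(X).$$

Their main application is federated kPCA, where $f_i(V)=-\frac12\operatorname{tr}(V^\top A_iV)$ and $V\in\mathbb R^{d\times r}$ has orthonormal columns. This loss depends only on the span of $V$, so the model is a point of the Grassmann manifold $\mathrm{Gr}(d,r)$.

In each round the server sends out a model $Z$, receives models $X^{(1)},\dots,X^{(k)}$, and must merge them. The intrinsic choice is a Karcher mean, by which we always mean a global minimizer of

$$h(X)=\frac1k\sum_{i=1}^k\operatorname{dist}^2(X,X^{(i)}),\qquad X\in\mathcal M. \tag{1}$$

Li and Ma found (1) slow to solve and noted the lack of rate guarantees for such steps. They proposed the tangent space mean

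$$\operatorname{Exp}_Z\Big(\frac\beta k\sum_{i=1}^k\operatorname{Exp}_Z^{-1}(X^{(i)})\Big), \tag{2}$$

with $\beta=1$, or with $\beta<1$ as a moving average.

This paper asks whether the difficulty of (1) is inherent, and how it depends on the drift of the clients from $Z$. Two clients are easy, since their mean is a geodesic midpoint. We show that three clients are hard as soon as the drift may exceed a right angle. For subspaces, the threshold is a largest principal angle of 45 degrees.

### 1.1 Main Contributions

The results hold for real and complex Grassmann manifolds, $\mathrm{SO}(d)$ and $\mathrm U(d)$.

1. For every $k\ge3$ and $\rho>\pi/2$, it is NP-hard to approximate $\min h$ within a factor $1+c_1(\rho-\pi/2)$. It is also NP-hard to find a point within distance $c_2\sqrt d$ of a Karcher mean. Both constants are absolute (Theorem 3). This is the main result.

2. The dependence on $\rho$ is optimal. A rescaled iteration of (2), combined with a simple rule for large $\rho$, achieves the factor $1+6(\rho-\pi/2)$ in polynomial time (Theorem 2).

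3. For $\rho<\pi/2$, iterating (2) reaches the Karcher mean to accuracy $\epsilon$ in every angle after $O(c^{-4}\log\frac{1}{c\epsilon})$ steps, where $c=\cos\rho$ (Theorem 1).

### 1.2 Related Work

**Consensus on manifolds.** Consensus based on the Karcher mean was studied in [2]. Several FL methods after [1] instead project an arithmetic average onto the manifold [3, 4]. These works analyze particular rules and do not address the complexity of (1).

**Computing Karcher means.** The classical uniqueness theorems [5, 6, 7] and convergence results [8, 9] assume that the data lie in a small geodesic ball. For subspaces, the condition of [7] bounds the Euclidean norm of the vector of principal angles by $\pi/4$. We bound only its largest entry, which allows distances $\sqrt r$ times larger.

Operator-norm methods for means on compact groups go back to [10]. The weighted estimate behind Theorem 1 is modeled on the Thompson-metric contraction of the Karcher flow for positive operators [11]. Its proof uses positive Schur multipliers [12], Hamilton's null-vector argument [13], and a matrix form of the reflection argument for hemispheres [14].

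**Hardness results.** Quadratic optimization over Grassmann and Stiefel manifolds is NP-hard [15, 16], but there the reduction is free to choose the objective. Fréchet means in $\mathbb R^d/\pm$ [17] and Wasserstein barycenters [18] are NP-hard when the number of inputs grows. Both are polynomial-time problems for three inputs.

Our reduction draws on three older ideas:

- Shortest geodesics from $I$ to $-I$ are parametrized by complex structures [19].
- A pair of block matrices can encode a longer list of matrices [20].
- A spectral gap for a group yields quantum expanders [21].

## 2 Preliminaries on Unitary Groups and Grassmann Manifolds

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle$ for the real part of $\operatorname{tr}(A^*B)$. For matrices, we set

$$\operatorname{Re}A=\tfrac12(A+A^*),\quad \operatorname{Im}A=\tfrac1{2\mathrm i}(A-A^*),\quad [A,B]=AB-BA,\quad \{A,B\}=AB+BA.$$

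Further background is collected in Appendix A.

**Definition 1 (Model spaces).** The manifold $\mathcal M$ is $\mathrm U(d)$, $\mathrm{SO}(d)$, or the real or complex $\mathrm{Gr}(d,r)$. A subspace with orthogonal projector $\Pi$ is represented by the reflection $2\Pi-I$. Thus $\mathcal M\subseteq\mathrm U(d)$ in every case.

**Definition 2 (Distance and angle).** If $X^*Y$ has eigenvalues $e^{\mathrm i\lambda_j}$ with $|\lambda_j|\le\pi$, then

$$\operatorname{dist}(X,Y)=\Big(\sum_j\lambda_j^2\Big)^{1/2},\qquad \angle(X,Y)=\max_j|\lambda_j|.$$

The first quantity is the geodesic distance on $\mathcal M$ induced by the Frobenius norm. For subspaces with principal angles $\vartheta_j$, it is $\sqrt8$ times the usual distance $(\sum_j\vartheta_j^2)^{1/2}$, and $\angle(X,Y)=2\max_j\vartheta_j$.

Each $\mathcal M$ is totally geodesic in $\mathrm U(d)$. We have $\operatorname{Exp}_X(XA)=Xe^A$, and $\operatorname{Exp}_X^{-1}(Y)=X\log(X^*Y)$ whenever $\angle(X,Y)<\pi$.

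Inputs have rational real and imaginary parts. A point is *computable in polynomial time* if its entries can be computed to $b$ binary digits in time polynomial in $b$ and the input length.

## 3 The Repeated Tangent Mean Algorithm

The algorithm pulls the models toward $Z$ by a factor $\alpha$, iterates (2), and then undoes the scaling. Below the threshold we take $\alpha=1$, so only the iteration remains.

> **Algorithm 1: Repeated Tangent Mean**
>
> **Input:** $Z$, $X^{(1)},\dots,X^{(k)}$, $\alpha$, $\beta$, $T$.
>
> 1. Set $Y^{(i)}=\operatorname{Exp}_Z(\alpha\operatorname{Exp}_Z^{-1}(X^{(i)}))$ and $X_0=Z$.
> 2. For $t=0,\dots,T-1$, set $X_{t+1}=\operatorname{Exp}_{X_t}\big(\frac\beta k\sum_i\operatorname{Exp}_{X_t}^{-1}(Y^{(i)})\big)$.
>
> **Output:** $\operatorname{Exp}_Z(\alpha^{-1}\operatorname{Exp}_Z^{-1}(X_T))$.

The scaling acts on eigenvalues. The following standard fact bounds its distortion independently of $d$.

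**Lemma 1.** Let $\psi$ map the unit circle to itself and be $\Lambda$-Lipschitz in arc length, with $\Lambda\ge1$. Then $\operatorname{dist}(\psi(X),\psi(Y))\le\Lambda\operatorname{dist}(X,Y)$ for all $X,Y\in\mathrm U(d)$.

## 4 Convergence and complexity analysis

All three theorems use the same measure of drift. Their proofs are in Appendix B.

**Assumption 1 (Drift).** A point $Z\in\mathcal M$ is given with $\angle(Z,X^{(i)})\le\rho$ for all $i$.

**Theorem 1 (Below the threshold).** Let Assumption 1 hold with $\rho<\pi/2$, and put $c=\cos\rho$. Run Algorithm 1 with $\alpha=1$ and $0<\beta\le c^3/40$. Then

$$\angle(X_T,X^\star)\le\frac7c\,e^{-c\beta T/4},$$

where $X^\star\in\mathcal M$ is the only minimizer of $h$ over $\mathrm U(d)$, and hence over $\mathcal M$. Moreover $\angle(Z,X^\star)\le\rho$. For fixed $\rho$, the point $X^\star$ is computable in polynomial time.

**Remark 1.** A Grassmann geodesic step with tangent matrix $\xi\in\mathbb R^{d\times r}$ moves a subspace by a largest principal angle of at most $\|\xi\|$. Theorem 1 therefore applies whenever the spectral norms of each client's local steps sum to less than $\pi/4$, however heterogeneous the data are.

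**Theorem 2 (Above the threshold: approximation).** Let Assumption 1 hold with $\pi/2<\rho<\pi$. Run Algorithm 1 with $\alpha=(\pi-\rho)/\rho$ and $0<\beta\le|\cos\rho|^3/40$. As $T\to\infty$, its output converges linearly to a point $\widehat X\in\mathcal M$ with

$$h(\widehat X)\le\Big(\frac{\rho}{\pi-\rho}\Big)^2\min_{\mathcal M}h.$$

For every fixed $\rho\in(\pi/2,\pi]$, a point with approximation ratio at most $1+6(\rho-\pi/2)$ is computable in polynomial time.

Data with drift exactly $\pi/2$ satisfy Assumption 1 for every larger $\rho$. So at the threshold itself, every ratio above one is achievable.

**Theorem 3 (Above the threshold: hardness).** There are absolute constants $c_1,c_2>0$ with the following property. Fix $k\ge3$, $\rho\in(\pi/2,\pi]$, and one of the four families in Definition 1, with $d=2r$ for Grassmann manifolds. On inputs satisfying Assumption 1, each of the following tasks is NP-hard:

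1. approximating $\min_{\mathcal M}h$ within a factor $1+c_1(\rho-\pi/2)$;
2. finding a matrix within Frobenius distance $c_2\sqrt d$ of some Karcher mean.

Since $h$ can be evaluated efficiently, finding a point with the ratio in part 1 is NP-hard as well. These manifolds have diameter $\pi\sqrt d$. Part 2 thus concerns a fixed fraction of the diameter, which does not shrink as $\rho\downarrow\pi/2$.

**Remark 2.** Part 1 persists when the subspaces are padded into any polynomially larger ambient space, because padding does not change $\min h$. Indeed, the projection of an orthonormal frame onto the original space factors as $VC$, with $V$ an orthonormal frame and $\|C\|\le1$. Replacing the frame by $V$ increases no principal angle to the data.

**Remark 3.** Here is an outline of the reduction for $k=3$. The means of $I,I,-I$ are the matrices $e^{\pi J/3}$ with $J^*=-J$ and $J^2=-I$. A small perturbation of the three points favors those $J$ that nearly anticommute with a matrix $D$ and commute as well as possible with a matrix $K$. Using an expander, we choose $D$ and $K$ so that such a $J$ amounts to one sign per vertex of a graph, with cost equal to the number of uncut edges. The norms $\|D\|$ and $\|K\|$ are bounded independently of the graph, which gives a constant gap.

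## 5 Conclusions

For subspaces and rotations, the cost of the Karcher consensus step is governed by the largest angle of client drift. Below a right angle, repeating the tangent space mean solves the problem at a dimension-free rate. Above it, unless P = NP, every polynomial-time rule loses a factor whose excess over one is proportional to the excess angle, even with three clients.

The hardness is a worst-case statement, and we have not optimized $c_1$, $c_2$ or the step size. The results do not cover frames in the Stiefel manifold $\mathrm{St}(d,r)$ for general $r<d$.

## A Detailed Preliminary Results

**Angles.** The quantity $\angle(X,Y)$ is the maximum, over unit vectors $u$, of the spherical distance between $Xu$ and $Yu$. It is therefore a bi-invariant metric. Also, $\angle(I,X)\le\rho$ if and only if $\operatorname{Re}X\succeq\cos\rho\,I$.

**A trace inequality.** Let $\varphi(x)=\arccos^2x$, so that $\operatorname{dist}^2(X,Y)=\operatorname{tr}\varphi(\operatorname{Re}(X^*Y))$. The series

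$$\varphi(x)=\sum_{j\ge1}\frac{2^{j+1}(1-x)^j}{j^2\binom{2j}j}$$

shows that $\varphi''\ge2/3$ on $(-1,1)$. Hence, for Hermitian $A,B$ with $\|A\|\le1$ and $\|B\|<1$,

$$\operatorname{tr}\varphi(A)\ge\operatorname{tr}\varphi(B)+\langle\varphi'(B),A-B\rangle+\tfrac13\|A-B\|_F^2. \tag{3}$$

This is Klein's inequality. To prove it, apply the scalar inequality to each pair of eigenvalues and sum with weights $|u_a^*v_b|^2$, where $(u_a)$ and $(v_b)$ are eigenbases of $A$ and $B$.

We use two published theorems.

**Fact 1 (Property (T) for $\mathrm{SL}_3(\mathbb Z)$; see [22]).** Let $g_1,\dots,g_6$ be the elementary matrices $I+e_ae_b^\top$, $a\ne b$. There is an absolute constant $C$ such that, in every unitary representation of $\mathrm{SL}_3(\mathbb Z)$, each vector $\xi$ lies within $C\max_j\|g_j\xi-\xi\|$ of the subspace of invariant vectors.

For a graph on $m$ vertices and $s\in\{\pm1\}^m$, let $\operatorname{unc}(s)$ count the edges whose ends have equal signs. Put $u^\star=\min_s\operatorname{unc}(s)$.

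**Fact 2 (Gap Max-Cut [23]).** There is an absolute constant $\gamma>0$ such that, given a graph of maximum degree three and a number $u$, it is NP-hard to distinguish $u^\star\le u$ from $u^\star\ge u+\gamma m$.

We may assume that the graph is simple, since subdividing every edge twice preserves $u^\star$.

## B Proofs

### B.1 Proof of Lemma 1

Since $\sin x/x$ decreases on $(0,\pi/2]$ and $\Lambda\ge1$, the map $\psi$ is also $\Lambda$-Lipschitz in chordal distance. Let $(x_a,u_a)$ and $(y_b,v_b)$ be orthonormal eigenpairs of $X$ and $Y$. Then

$$\|\psi(X)-\psi(Y)\|_F^2=\sum_{a,b}|\psi(x_a)-\psi(y_b)|^2|u_a^*v_b|^2\le\Lambda^2\|X-Y\|_F^2.$$

So $\psi$ multiplies the length of every curve by at most $\Lambda$. ∎

### B.2 Proof of Theorem 1

Let $H=\sum_a\lambda_aP_a$ be the spectral decomposition of a Hermitian matrix with $\|H\|<\pi$. Put $w(x)=x\cot x$ and define

$$\mathcal L_H^\pm(Y)=\sum_{a,b}w\Big(\frac{\lambda_a\pm\lambda_b}2\Big)P_aYP_b.$$

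**Lemma 2.** Let $\|H\|\le\vartheta<\pi$, and let $P,Y$ be Hermitian.

(a) $\|\mathcal L_H^-(Y)\|\le(\vartheta/\sin\vartheta)\|Y\|$.

(b) If $-P\preceq Y\preceq P$ and $(P+Y)u=0$, then $u^*(\mathcal L_H^+(P)+\mathcal L_H^-(Y))u\le0$.

(c) If $\operatorname{Re}(Xe^{\mathrm iH})\succeq cI$ with $c\ge0$, then $\mathcal L_H^+(\operatorname{Re}X)-\frac12\{\operatorname{Im}X,H\}\succeq cI$.

*Proof.* For a function $f$, let $M_f(Y)=\sum_{a,b}f(\frac{\lambda_a+\lambda_b}2)P_aYP_b$. Then $M_{fg}=M_fM_g$. For $f_j^\pm(x)=(1\mp\frac x{j\pi})^{-1}$,

$$M_{f_j^\pm}(Y)=\int_0^\infty e^{-t}\,e^{\pm tH/(2j\pi)}\,Y\,e^{\pm tH/(2j\pi)}\,dt,$$

so this map preserves positive semidefiniteness. Euler's formulas read

$$\frac x{\sin x}=\prod_{j\ge1}f_j^+f_j^-,\qquad w=1+\sum_{j\ge1}(2-f_j^+-f_j^-).$$

The first shows that $M_{x/\sin x}$ preserves positive semidefiniteness. The second shows that $v^*M_w(W)v\le0$ whenever $W\succeq0$ and $Wv=0$.

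For (b), use the second conclusion with $H\oplus(-H)$ in place of $H$, with $W=\begin{pmatrix}P&Y\\Y&P\end{pmatrix}$ and $v=(u,u)$. Since $w$ is even, $M_w(W)$ has diagonal blocks $\mathcal L_H^+(P)$ and off-diagonal blocks $\mathcal L_H^-(Y)$.

For (a), apply $M_{x/\sin x}$ to the same block matrix with $P=\|Y\|I$. The result is positive semidefinite, and its diagonal blocks have norm at most $\|Y\|\vartheta/\sin\vartheta$. So the multiplier $x/\sin x$, evaluated at $x=(\lambda_a-\lambda_b)/2$, has norm at most $\vartheta/\sin\vartheta$. The remaining multiplier $\cos x$ is the average of the conjugations by $e^{\pm\mathrm iH/2}$, hence a contraction.

For (c), conjugate the hypothesis by $e^{\mathrm iH/2}$:

$$cI\preceq\operatorname{Re}(e^{\mathrm iH/2}Xe^{\mathrm iH/2})=M_{\cos}(\operatorname{Re}X)-M_{\sin}(\operatorname{Im}X).$$

Now apply $M_{x/\sin x}$, which sends $I$ to $H/\sin H\succeq I$. ∎

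The iterates of Algorithm 1 stay in the closed, totally geodesic set $\mathcal M$, so it suffices to work in $\mathrm U(d)$. After multiplying by $Z^*$, we may take $Z=I$. Then $\operatorname{Re}X^{(i)}\succeq cI$.

For unitary $X$ with $\operatorname{Re}X\succeq0$, put

$$C=\operatorname{Re}X,\quad S=\operatorname{Im}X,\quad H_i=-\mathrm i\log(X^*X^{(i)}),\quad G=\frac1k\sum_iH_i,\quad \mathcal L^\pm=\frac1k\sum_i\mathcal L^\pm_{H_i}.$$

We have $\|H_i\|\le\pi/2+\rho<\pi$. Thus $h$ is smooth near $X$, and $X$ is stationary exactly when $G=0$. The update is $X\mapsto Xe^{\mathrm i\beta G}$. Lemma 2(b) holds for the averages $\mathcal L^\pm$, and parts (a) and (c), together with $w\le1$, give

$$\|\mathcal L^-(Y)\|\le\frac\pi c\|Y\|,\qquad \mathcal L^+(I)\preceq I,\qquad \mathcal L^+(C)-\tfrac12\{S,G\}\succeq cI. \tag{4}$$

**Lemma 3.** Suppose that $C\succ\frac c2I$ and $-\lambda C\prec G\prec\lambda C$ at $X$. If $\beta\le c^3/40$, the same inequalities hold at $Xe^{\mathrm i\beta G}$ with $\lambda e^{-c\beta/4}$ in place of $\lambda$.

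*Proof.* Let $G_0$ be the value of $G$ at $X$, and let $V_s=e^{\mathrm isG_0/2}$ for $0\le s\le\beta$. We evaluate all quantities at $Xe^{\mathrm isG_0}$ and conjugate them by $V_s$. This preserves (4) and the inequalities in question, and gives

$$C(s)+\mathrm iS(s)=V_sXV_s,\qquad e^{\mathrm iH_i(s)}=V_s^{-1}X^*X^{(i)}V_s^{-1}.$$

Differentiate the second identity in an eigenbasis of $H_i$. With $x=(\lambda_a-\lambda_b)/2$, this yields $\frac{\sin x}x(\dot H_i)_{ab}=-\cos x\,(G_0)_{ab}$. Consequently

$$\dot G=-\mathcal L^-(G_0),\qquad \dot C=-\tfrac12\{S,G_0\}. \tag{5}$$

Let $\lambda_s=\lambda e^{-cs/4}$. Suppose that $s\in(0,\beta]$ is the first time at which one of the matrices $C-\frac c2I$ and $\lambda_sC\pm G$ is singular, and let $u$ be a unit null vector. The derivative of the corresponding quadratic form at $u$ must be nonpositive.

Put $\Delta=G(s)-G_0$. Since $\|G_0\|\le\min\{\pi,\lambda\}$, equations (4) and (5) give

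$$\|\Delta\|\le\frac{\beta\pi^2}c<\frac c4,\qquad \|\mathcal L^-(\Delta)\|\le\frac{\beta\pi^2\lambda}{c^2}<\frac{c\lambda}4.$$

Hence $\dot C\succeq\frac{3c}4I-\mathcal L^+(C)$ and $\dot G=-\mathcal L^-(G)+\mathcal L^-(\Delta)$.

If $(C-\frac c2I)u=0$, then Lemma 2(b) with $Y=0$ gives $u^*\mathcal L^+(C)u\le c/2$. So $u^*\dot Cu\ge c/4>0$.

If $(\lambda_sC\pm G)u=0$, then Lemma 2(b) with $P=\lambda_sC$ and $Y=\pm G$ gives

$$u^*(\dot\lambda_sC+\lambda_s\dot C\pm\dot G)u\ge-\frac{c\lambda_s}4+\frac{3c\lambda_s}4-\frac{c\lambda}4>0,$$

because $\lambda_s>\lambda/2$. Both cases are contradictions. ∎

*Proof of Theorem 1.* **Rate.** At $X_0=I$, Lemma 3 applies with $\lambda=\pi/2$. Hence $\angle(X_t,X_{t+1})\le\frac\pi2\beta e^{-c\beta t/4}$. The iterates converge to a stationary point $X^\star$, and summing the geometric series gives the stated bound.

**Stationary points.** Let $\mathcal S$ be the set of stationary points with $C\succeq0$. At such a point, let $u$ be a unit eigenvector for the least eigenvalue $\nu$ of $C$. By (4) and Lemma 2(b), $c\le u^*\mathcal L^+(C)u\le\nu$. So $C\succeq cI$ on $\mathcal S$.

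By the computation leading to (5), the differential of $G$ at a point of $\mathcal S$ is $-\mathcal L^-$. Suppose $\mathcal L^-(Y)=0$ for a Hermitian $Y\ne0$. Take the least $\lambda>0$ with $-\lambda C\preceq Y\preceq\lambda C$, and a unit null vector $u$ of $\lambda C+Y$ or $\lambda C-Y$. Lemma 2(b) gives $u^*\mathcal L^+(C)u\le0$, contradicting (4). So the differential is invertible and $\mathcal S$ is discrete.

On the connected set $\mathcal O=\{X:\operatorname{Re}X\succ\frac c2I\}$, Lemma 3 applies with $\lambda=2\pi/c$. The iteration therefore converges uniformly on $\mathcal O$, and its limit is a continuous map from $\mathcal O$ onto $\mathcal S$. Thus $\mathcal S$ is connected, and $\mathcal S=\{X^\star\}$.

**Global optimality.** Let $X$ minimize $h$ over $\mathrm U(d)$. Define folds of the circle by

$$\psi_0(z)=|\operatorname{Re}z|+\mathrm i\operatorname{Im}z,\qquad \psi_a(z)=e^{\mathrm ia}\psi_0(e^{-\mathrm ia}z).$$

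For small $a\ge0$ these maps are 1-Lipschitz and fix the data. By Lemma 1, each $\psi_a(X)$ is a minimizer.

Since $\operatorname{Re}\psi_0(X)\succeq0$, we get $\psi_0(X)=X^\star$. For small $a>0$ we then have $\operatorname{Re}\psi_a(X)\succ0$, so $\psi_a(X)=X^\star$ too. An eigenvalue $z$ of $X$ with negative real part would satisfy $\psi_a(z)=e^{2\mathrm ia}\psi_0(z)\ne\psi_0(z)$. There is therefore no such eigenvalue, and $X=X^\star$.

**Precision.** The spectra of the matrices $X_t^*X^{(i)}$ stay at a distance from $-1$ that depends only on $c$. By Cauchy's integral formula, the update is Lipschitz in a matrix neighborhood of the iterates, with radius and constant depending only on $c$. For fixed $\rho$, obtaining $b$ digits thus takes $O(b)$ steps at working precision $O(b+\log(dk))$. ∎

### B.3 Proof of Theorem 2

Take $Z=I$, and let $h'$ be the objective for the points $Y^{(i)}$. Their drift is at most $\alpha\rho=\pi-\rho<\pi/2$. By Theorem 1, $X_T$ converges linearly to the minimizer $X'$ of $h'$ over $\mathrm U(d)$, and $\angle(I,X')\le\pi-\rho$.

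Define two maps of the circle.

- Let $\psi(e^{\mathrm it})=e^{\mathrm i\alpha t}$ for $|t|\le\rho$, and $\psi(e^{\mathrm it})=e^{\mathrm i\operatorname{sign}(t)(\pi-|t|)}$ for $\rho\le|t|\le\pi$. This map is 1-Lipschitz and sends $X^{(i)}$ to $Y^{(i)}$.
- Let $\chi(e^{\mathrm it})=e^{\mathrm it/\alpha}$ for $|t|\le\pi-\rho$, and let $\chi$ map the remaining arc at constant speed onto the remaining arc. This map is $\alpha^{-1}$-Lipschitz and sends $Y^{(i)}$ to $X^{(i)}$.

The output converges linearly to $\widehat X=\chi(X')\in\mathcal M$. For every $X\in\mathcal M$, Lemma 1 gives

$$h(\widehat X)\le\alpha^{-2}h'(X')\le\alpha^{-2}h'(\psi(X))\le\alpha^{-2}h(X).$$

For $\rho\le2\pi/3$, convexity in $\rho$ gives $\alpha^{-2}\le1+\frac{18}\pi(\rho-\frac\pi2)\le1+6(\rho-\frac\pi2)$.

For $\rho>2\pi/3$, return the client model with the least value of $h$, evaluated to relative accuracy one percent. By the triangle inequality, the client closest to a Karcher mean has ratio at most 4. So the returned point has ratio less than $1+\pi\le1+6(\rho-\pi/2)$. ∎

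### B.4 Proof of Theorem 3

A *complex structure* is a unitary matrix $J$ with $J^*=-J$. Given a real skew-symmetric $D$, a real symmetric $K$ and $\delta>0$, define

$$\Phi(J)=\delta^{-2}\,\|\{D,J\}-\delta K\|_F^2.$$

We first encode Max-Cut in $\Phi$, and then encode $\Phi$ in a Karcher objective. The *group case* refers to $\mathrm{SO}(d)$ and $\mathrm U(d)$, and the *Grassmann case* to the other two families.

**Construction.** Take a graph as in Fact 2, and a large integer constant $L$ to be fixed later.

By Chebyshev's estimate, we can find an integer $P\ge L$, polynomial in $m$, and distinct primes $p_v\in[P,2P]$, one for each vertex $v$. Let $\Omega_v$ be the set of points of the projective plane over $\mathbb F_{p_v}$, and let $\Omega$ be the disjoint union of these sets. With $N=P^2+P+1$, we have $N\le|\Omega_v|\le4N$. Write $I_v$ for the coordinate projection onto $\Omega_v$.

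Number $N$ points in each $\Omega_v$. Let $B$ be the symmetric 0–1 matrix on $\Omega$ that joins equally numbered points of adjacent vertices. Then $\|B\|\le3$.

The real matrices

$$\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sigma_2=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$$

anticommute pairwise. So do

$$\Gamma=\sigma_3\otimes I_2,\qquad R=\sigma_2\otimes I_2,\qquad Q=\sigma_1\otimes\sigma_2.$$

Here $\Gamma$ is a reflection, and $R,Q$ are complex structures. We identify a matrix on one tensor factor with its extension by identities. Define nine orthogonal matrices on $\mathbb R^4\otimes\mathbb R^\Omega$:

- $T_1=I_2\otimes\sigma_2$ and $T_2=\sigma_3\otimes\sigma_3$;
- $T_3=Q$ in the group case, and $T_3=I$ in the Grassmann case;
- $T_4,\dots,T_9$ are the permutations of $\Omega$ induced by $g_1,\dots,g_6$.

The full space is $\mathbb R^{12}\otimes\mathbb R^4\otimes\mathbb R^\Omega$, whose dimension satisfies $48Nm\le d\le192Nm$. Put $D=\operatorname{diag}(1,\dots,12)\otimes R$. Let $K$ be the symmetric $12\times12$ block matrix whose only nonzero blocks on or above the diagonal are

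$$K_{a,12}=LI\ \ (a\le11),\qquad K_{a,a+1}=LT_a\ \ (a\le9),\qquad K_{10,11}=\Gamma\otimes B.$$

Then $\|D\|=12$, $\|K\|=O(L)$, and $D$ anticommutes with $\Gamma$. In the Grassmann case, $K$ commutes with $\Gamma$.

For $s\in\{\pm1\}^m$, let $S=\sum_vs_vI_v$ and $J_s=I_{12}\otimes Q\otimes S$. This complex structure anticommutes with $D$ and $\Gamma$, and its diagonal block $Q\otimes S$ commutes with every $T_a$. So $[J_s,K]$ vanishes outside blocks $(10,11)$ and $(11,10)$, where it equals $Q\Gamma\otimes(SB+BS)$. Therefore

$$\tfrac14\|[J_s,K]\|_F^2=16N\operatorname{unc}(s)\le d/2. \tag{6}$$

**Lemma 4.** Let $0<\delta\le L^{-3}$. The following hold with implied constants independent of $L$, $\delta$ and the graph.

(a) For every $s$ there is a real complex structure $J$ with $\Phi(J)\le16N\operatorname{unc}(s)+O(d/L)$. In the Grassmann case it anticommutes with $\Gamma$.

(b) Let $J$ be any complex structure with $\Phi(J)\le d$. In the Grassmann case, assume also that $\|\{\Gamma,J\}\|_F\le\sqrt d/L$. Then some $s$ satisfies

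$$\|J-J_s\|_F=O(\sqrt d/L),\qquad16N\operatorname{unc}(s)\le\Phi(J)+O(d/L).$$

*Proof.* The $(a,b)$ block of $\{D,W\}$ is $aRW_{ab}+bW_{ab}R$. In both the spectral and the Frobenius norm, this gives

$$\|\{D,W\}_{ab}\|\ge|a-b|\,\|W_{ab}\|. \tag{7}$$

(a) Let $K_\pm=\frac12(K\pm J_sKJ_s^{-1})$. By (6), $\|K_-\|_F^2=16N\operatorname{unc}(s)$. The diagonal blocks of $K_+$ vanish. By (7), there is a unique real $W$ with zero diagonal blocks such that $\{D,W\}=K_+$, and it satisfies $\|W\|=O(L)$.

Transpose this equation, and conjugate it by $J_s$. Uniqueness shows that $W$ is skew-symmetric and anticommutes with $J_s$. In the Grassmann case, conjugation by $\Gamma$ shows that $W$ anticommutes with $\Gamma$ too.

Since $(J_s+\delta W)^2=-(I-\delta^2W^2)$, the matrix

$$J=(J_s+\delta W)(I-\delta^2W^2)^{-1/2}$$

is a real complex structure with the required symmetry. In spectral norm,

$$\delta^{-1}\{D,J\}-K=-K_-+O(\delta L^2).$$

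Thus $\sqrt{\Phi(J)}\le\|K_-\|_F+O(\sqrt d/L)$, which proves (a).

(b) Write $A\approx A'$ for $\|A-A'\|_F=O(\sqrt d/L)$.

*Step 1: the diagonal blocks nearly agree.* Since $J^2=-I$, the matrix $\{D,J\}$ commutes with $J$. Hence

$$\|[J,K]\|_F\le2\sqrt{\Phi(J)}.$$

Also $\|\{D,J\}\|_F\le\delta(\|K\|_F+\sqrt d)=O(\delta L\sqrt d)$. Let $J'$ be the block-diagonal part of $J$, and let $A$ be its last block. By (7), $\|J-J'\|_F=O(\delta L\sqrt d)$. The last diagonal block of $\{D,J\}$ gives $\{R,A\}\approx0$. Since $\delta L^2\le1/L$,

$$\|[J',K]\|_F\le2\sqrt{\Phi(J)}+O(\sqrt d/L)=O(\sqrt d). \tag{8}$$

The $(a,12)$ blocks in (8) show that $J_{aa}\approx A$ for all $a$. The $(a,a+1)$ blocks then show that $[A,T_a]\approx0$ for $a\le9$.

*Step 2: the block $A$ is nearly constant on each $\Omega_v$.* For $u\ne v$, the group $\mathrm{SL}_3(\mathbb Z)$ maps onto $\mathrm{SL}_3(\mathbb F_{p_u})\times\mathrm{SL}_3(\mathbb F_{p_v})$. This follows from the Chinese remainder theorem applied to powers of the $g_j$. Each factor acts 2-transitively on its projective plane. So the orbits on $\Omega\times\Omega$ are the sets $\Omega_u\times\Omega_v$ with $u\ne v$, together with the diagonal and off-diagonal parts of each $\Omega_v\times\Omega_v$.

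Let $\Pi_v$ project onto the constant vectors on $\Omega_v$, and let $\Pi=\sum_v\Pi_v$. By this list of orbits, the orthogonal projection of $A$ onto the matrices commuting with $T_4,\dots,T_9$ has the form

$$\sum_vA_v\otimes(I_v-\Pi_v)+\Pi A\Pi.$$

Each $A_v$ is a normalized partial trace of a compression of $A$, so it is a skew-Hermitian $4\times4$ contraction. Fact 1, applied to the conjugation action with the Frobenius norm, shows that this projection is $\approx A$. The projection differs from $\sum_vA_v\otimes I_v$ by at most $4\sqrt m\le\sqrt d/L$. Thus $A\approx\sum_vA_v\otimes I_v$.

*Step 3: the constants are nearly signs.* Expand each $A_v$ in the sixteen tensor products of $I_2,\sigma_1,\sigma_2,\sigma_3$. These form an orthogonal basis, and any two of them commute or anticommute.

Only $\Gamma$ and $Q$ commute with $T_1,T_2$ and anticommute with $R$. The element $\Gamma$ is excluded by $[A,Q]\approx0$ in the group case, and by $\{\Gamma,A\}\approx0$ in the Grassmann case. Each basis element other than $Q$ thus violates one of the approximate relations, so its component is $\approx0$. Consequently

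$$J\approx I_{12}\otimes Q\otimes\sum_vx_vI_v.$$

The numbers $x_v$ are real because $A_v$ is skew-Hermitian. Let $s_v$ be the sign of $x_v$, with ties broken arbitrarily. Then $J_s$ is a unitary polar factor of the right-hand side, and hence a nearest unitary matrix to it. Since $J$ is unitary, $J\approx J_s$.

Finally, keep only the blocks $(10,11)$ and $(11,10)$ in (8). The corresponding blocks of $K$ have norm at most 3, and $J'\approx J_s$. So $\|[J_s,K]\|_F\le2\sqrt{\Phi(J)}+O(\sqrt d/L)$. Together with (6), this proves (b). ∎

We now pass from $\Phi$ to the Karcher objective. Let $\operatorname{cay}(A)=(I+A/2)(I-A/2)^{-1}$. For $\varepsilon,\tau\in(0,1]$ and $\omega\in[0,2]$, put

$$U_1=\operatorname{cay}(\varepsilon D),\qquad U_2=\operatorname{cay}(-\varepsilon D),\qquad U_3=-\operatorname{cay}(\varepsilon^2\tau\{D,K\}),$$

$$F(X)=\sum_{i=1}^3\operatorname{dist}^2(X,U_i)+\omega\operatorname{dist}^2(X,I).$$

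Three clients correspond to $\omega=0$. Set

$$\theta=\frac\pi{3+\omega},\qquad\mu=\frac{\varphi''(\cos\theta)\sin^2\theta}4,\qquad\delta=\frac{(\pi-\theta)\tau}\mu,\qquad\kappa=\mu\delta^2\varepsilon^2.$$

Since $\theta\in[\pi/5,\pi/3]$, the number $\mu$ lies between two positive absolute constants.

**Lemma 5.** There is an explicit number $F_0$ such that the following hold for all sufficiently small $\varepsilon$. The smallness condition and the implied constants depend only on bounds for $\|D\|$ and $\|K\|$.

(a) Every complex structure $J$ satisfies $F(e^{\theta J})\le F_0+\kappa\Phi(J)+O(\varepsilon^3d)$.

(b) For every $X\in\mathrm U(d)$ there is a complex structure $J$ with

$$F(X)\ge F_0+\kappa\Phi(J)+\tfrac1{32}\|X-e^{\theta J}\|_F^2-O(\varepsilon^3d).$$

*Proof.* Let $Y=\operatorname{Re}X-\cos\theta\,I$. Choose $J=\pm\mathrm i$ on each eigenspace of $X$ so that $X=\operatorname{Re}X+J|\operatorname{Im}X|$. For $t\in[0,\pi]$,

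$$|\sin t-\sin\theta|\le\frac{2|\cos t-\cos\theta|}{\sin\theta}.$$

Hence $\|X-e^{\theta J}\|_F\le4\|Y\|_F$.

Write $\operatorname{Re}(X^*U_i)=\cos\theta\,I+E_i+Y$ for $i=1,2$, and $\operatorname{Re}(X^*U_3)=-\cos\theta\,I+E_3-Y$. In spectral norm,

$$E_{1,2}=\pm\varepsilon\operatorname{Re}(X^*D)+\tfrac{\varepsilon^2}2\operatorname{Re}(X^*D^2)+O(\varepsilon^3),\qquad E_3=-\varepsilon^2\tau\operatorname{Re}(X^*\{D,K\})+O(\varepsilon^4).$$

Apply (3) to each term of $F$, taking $B$ to be the argument with $Y$ removed. This gives

$$F(X)\ge\sum_{i=1}^2\operatorname{tr}\varphi(\cos\theta\,I+E_i)+\operatorname{tr}\varphi(-\cos\theta\,I+E_3)+\omega\theta^2d+\langle M,Y\rangle+\|Y\|_F^2, \tag{9}$$

with equality when $Y=0$. Here

$$M=\sum_{i=1}^2\varphi'(\cos\theta\,I+E_i)+\omega\varphi'(\cos\theta)I-\varphi'(-\cos\theta\,I+E_3).$$

Let $a=-\varphi'(\cos\theta)=2\theta/\sin\theta$. The choice of $\theta$ gives $-\varphi'(-\cos\theta)=(2+\omega)a$. The terms of order one in $M$ therefore cancel, and so do those of order $\varepsilon$. Thus $\|M\|=O(\varepsilon^2)$.

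Taylor expansion on the eigenvalues of the $E_i$ shows that the terms before $\langle M,Y\rangle$ in (9) sum to

$$d\big((2+\omega)\theta^2+(\pi-\theta)^2\big)+\varepsilon^2q(X)+O(\varepsilon^3d),$$

where

$$q(X)=-a\langle X,D^2\rangle+(2+\omega)a\tau\langle X,\{D,K\}\rangle+\varphi''(\cos\theta)\|\operatorname{Re}(X^*D)\|_F^2.$$

Substitute $e^{\theta J}=\cos\theta\,I+\sin\theta\,J$ and use $\langle\{D,J\},K\rangle=-\langle J,\{D,K\}\rangle$:

$$\begin{aligned}q(e^{\theta J})&=a\cos\theta\,\|D\|_F^2+2\mu\delta\langle J,\{D,K\}\rangle+\mu\|\{D,J\}\|_F^2\\&=a\cos\theta\,\|D\|_F^2-\mu\delta^2\|K\|_F^2+\mu\delta^2\Phi(J).\end{aligned}$$

The equality case of (9) now proves (a), with

$$F_0=d\big((2+\omega)\theta^2+(\pi-\theta)^2\big)+\varepsilon^2a\cos\theta\,\|D\|_F^2-\kappa\|K\|_F^2.$$

For (b), note that $q$ is $O(\sqrt d)$-Lipschitz on $\mathrm U(d)$ in the Frobenius norm. Hence

$$|\langle M,Y\rangle|+\varepsilon^2|q(X)-q(e^{\theta J})|\le O(\varepsilon^2\sqrt d)\|Y\|_F\le\tfrac12\|Y\|_F^2+O(\varepsilon^4d).$$

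Insert this in (9) and use $\|X-e^{\theta J}\|_F\le4\|Y\|_F$. ∎

*Proof of Theorem 3.* **The instance.** Let $p=\lfloor k/3\rfloor$ and $\omega=(k-3p)/p\in[0,2]$. Place $p$ clients at each of $\Gamma U_1,\Gamma U_2,\Gamma U_3$, and the remaining clients at $\Gamma$. Then $h(\Gamma X)=\frac pkF(X)$. The server's model is $Z=\Gamma Q$.

For rational $\varepsilon$ and $\tau$, these are rational matrices computable in polynomial time. They lie in $\mathrm{SO}(d)$ because $4$ divides $d$.

In the Grassmann case, $D$, $\{D,K\}$ and $Q$ all anticommute with $\Gamma$. For any real skew-symmetric $A$ that anticommutes with $\Gamma$, the matrices $\pm\Gamma\operatorname{cay}(A)$ and $\Gamma e^A$ are symmetric involutions. They have trace zero, by continuity along $tA$. So the data and $Z=\Gamma e^{\pi Q/2}$ lie in the real $\mathrm{Gr}(d,d/2)$. The same holds for $\Gamma e^{\theta J}$, with $J$ from Lemma 4(a).

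**The drift.** Since $Q$ anticommutes with $D$, we have $(Q^*U)^2=-I$ for $U=I,U_1,U_2$. These three points are at angle exactly $\pi/2$ from $Q$. Moreover,

$$\angle(Q,U_3)\le\pi/2+\varepsilon^2\tau\|\{D,K\}\|.$$

**The constants.** We choose them in the following order.

1. Take $L$ large in terms of $\gamma$.
2. Take a rational $\tau>0$ such that $\delta\le L^{-3}$ for all $\omega\in[0,2]$.
3. Take $\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$, Lemma 5 applies with errors at most $\kappa d/L$, and $32\kappa\le(4L)^{-2}$.

These three constants are absolute. We can therefore choose a rational $\varepsilon\le\varepsilon_0$ with $\varepsilon^2=\Theta(\rho-\pi/2)$ for which Assumption 1 holds. Then $\kappa=\Theta(\rho-\pi/2)$.

**The minimum.** Let $\Gamma X$ be any Karcher mean in $\mathcal M$, and put $F^\star=F(X)$. Lemmas 4(a) and 5(a) give

$$F^\star\le F_0+\kappa\big(16Nu^\star+O(d/L)\big).$$

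Take $J$ from Lemma 5(b). By (6), for large $L$,

$$\kappa\Phi(J)+\tfrac1{32}\|X-e^{\theta J}\|_F^2\le\kappa d.$$

Thus $\Phi(J)\le d$ and $\|X-e^{\theta J}\|_F\le\sqrt d/(4L)$.

In the Grassmann case $\Gamma X$ is Hermitian, so $X-X^*$ anticommutes with $\Gamma$. This gives

$$\|\{\Gamma,J\}\|_F\le\frac2{\sin\theta}\|X-e^{\theta J}\|_F\le\frac{\sqrt d}L.$$

Lemma 4(b) therefore applies in both cases. Since $d\le192Nm$, it yields $s$ with $\|X-e^{\theta J_s}\|_F=O(\sqrt d/L)$ and

$$u^\star\le\operatorname{unc}(s)\le\frac{F^\star-F_0}{16\kappa N}+O(m/L)\le u^\star+O(m/L).$$

The implied constants do not depend on $L$. For $L$ large enough, it follows that

$$\Big|\frac{F^\star-F_0}{16\kappa N}-u^\star\Big|\le\frac{\gamma m}{10},\qquad\operatorname{unc}(s)\le u^\star+\frac{\gamma m}{10}. \tag{10}$$

**Part 1.** We have $F^\star\le5\pi^2d\le960\pi^2Nm$. A relative error of at most $\gamma\kappa/(600\pi^2)$ in $F^\star$ changes the quotient in (10) by at most $\gamma m/10$. The numbers $F_0$ and $\kappa$ can be computed to the required precision. So such an approximation determines $u^\star$ within $\gamma m/4$, and solves the problem in Fact 2. Since $\kappa=\Theta(\rho-\pi/2)$, part 1 follows.

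**Part 2.** Suppose we are given $\Gamma\widetilde X$ with $\|\widetilde X-X\|_F\le c_2\sqrt d$. The matrices $J^v=I_{12}\otimes Q\otimes I_v$ are mutually orthogonal and satisfy

$$\|J^v\|_F^2\ge48N,\qquad\langle e^{\theta J_s},J^v\rangle=s_v\sin\theta\,\|J^v\|_F^2.$$

Set $\tilde s_v=\operatorname{sign}\langle\widetilde X,J^v\rangle$, breaking ties arbitrarily. Each vertex with $\tilde s_v\ne s_v$ contributes at least $48N\sin^2\theta\ge16N$ to $\|\widetilde X-e^{\theta J_s}\|_F^2$. The number of such vertices is therefore at most $12(c_2+O(1/L))^2m$.

For a small absolute constant $c_2$ and large $L$, this number is at most $\gamma m/10$. The degrees are at most three, so (10) gives $\operatorname{unc}(\tilde s)<u^\star+\gamma m$. This again solves the problem in Fact 2. ∎
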